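\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\var}{\operatorname{var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Transporting the Mean of a Surrogate Identifies a Bounded Monotone Relative Risk in Proportional Hazards Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correcting for measurement error with an external validation study usually requires the error distribution, or at least its variance, to be the same in the main study. We show that for a survival outcome the conditional mean of the surrogate can be enough. Suppose that hazards are proportional given a scalar true exposure and error-free confounders, and that the relative risk is a bounded, strictly monotone and otherwise unknown function of the exposure. Suppose also that the error is nondifferential and that censoring is independent of failure given the observed covariates. If the linear regression of the surrogate on the exposure and confounders is transportable, then the dose--response curve, the baseline hazard, the exposure distribution and the whole main-study error distribution are identified. One measurement per subject and any follow-up period with events suffice. Apart from its mean, the error may depend on the exposure arbitrarily and may differ between the studies. No tail condition can replace boundedness in this result. For the Cox model with several bounded exposures we determine the identified set exactly. For one bounded exposure, no confounders, completely independent censoring and a compact family of relative risks, we give a consistent estimator. In the linear relative risk model with a nonzero effect, its error is $O_p(n^{-1/2+\eta})$ for every $\eta>0$, for an open dense set of exposure distributions, where $n$ is the smaller sample size. With an unrestricted monotone relative risk, the baseline hazard cannot be estimated uniformly faster than logarithmically.

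\medskip
\noindent\textbf{Keywords:} External Validation Study; Frailty; Identification; Measurement Error; Proportional Hazards; Transportability
\end{abstract}

\section{Introduction}

Diet, physical activity and radiation dose are recorded with error in most cohorts, and an analysis that takes the recorded value at face value is biased \citep{carroll}. For time-to-event outcomes, the standard remedies are regression calibration \citep{prentice,xie} and corrected partial likelihood scores \citep{nakamura,huang00,hulin}. Both need to know how large the error is. That information often comes from an external validation study, conducted on other people.

Something must then be assumed to carry over from one study to the other. Ordinary regression calibration carries over the regression of the true exposure on the surrogate, which changes with the exposure distribution. \citet{li25} instead carry over the model for the surrogate given the true exposure. They motivate this single transportability assumption as a statement about the conditional mean, following \citet{keogh}, but their estimator also transports the error covariance matrix. They treat linear outcome models, remark that an extension to Cox regression may be inconsistent, and regard the assumption as not directly verifiable. Subsequent work studies when the ordinary method remains valid \citep{li26}, or transports an entire conditional error distribution learned from replicates \citep{zhao}. Yet the spread of the error may well differ between volunteers in a validation study and members of a large cohort. Section~\ref{sec:examples} points to a possible instance.

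We ask whether the mean alone is enough. For linear regression with normal variables it is not \citep{reiersol}. The closest positive results need either a second source of information or an error that is independent of the exposure. \citet{hs08} allow a general centred error but need an instrument, as do \citet{huang18} for the Cox model. \citet{sh13} need no instrument, but assume independent additive errors in both the exposure and the outcome. \citet{bertrand} recover the variance of an independent normal error from a support restriction.

There is also a link with frailty models. Their classical identification theorems require the frailty to be independent of the covariates \citep{elbers,heckman}, or use repeated events \citep{honore}. Without restrictions, survival data do not determine individual hazards \citep{liu}. A mismeasured exposure is a frailty that necessarily depends on the observed covariate, so the classical theorems do not apply to it.

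This paper makes three contributions. First, we identify a proportional hazards model with a \emph{bounded} frailty from a single failure time and a covariate that depends on the frailty in an unspecified way, subject to a nondegeneracy condition. Second, we deduce that transporting the mean of a nondifferential surrogate identifies a bounded, strictly monotone dose--response curve for one exposure. It also identifies the main-study error distribution, so the rest of the single transportability assumption can be checked. For several bounded exposures in the Cox model, we find the identified set. Third, for one bounded exposure without confounders, we construct a consistent estimator and show that it converges at nearly the parametric rate in the linear relative risk model, for generic exposure distributions.

\section{Methods}

\subsection{Notation}

Let $X$ and $Z$ be the $p$-dimensional true and surrogate exposures, $W$ the error-free confounders, $T$ the failure time and $T_c$ the censoring time. The main study contains $n_M$ independent copies of $(\min(T,T_c),1\{T\le T_c\},Z,W)$. The external validation study contains $n_V$ independent copies of $(X,Z,W)$. All covariates have finite means, and expectations refer to the main study unless stated otherwise. A quantity is \emph{identified} if it is the same in any two models that satisfy the stated assumptions and give the same distribution of the observed data.

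\subsection{Proportional Hazards with a Mismeasured Exposure}

Fix a follow-up time $\tau$. We assume
\begin{equation}\label{ph}
P(T>t\mid X,Z,W)=\exp\{-\Lambda(t\mid W)\,r(X,W)\},\qquad 0\le t\le\tau .
\end{equation}
The relative risk $r$ is positive. The cumulative baseline hazard is unknown, continuous and nondecreasing, with $0=\Lambda(0\mid w)<\Lambda(\tau\mid w)<\infty$. A common factor can be moved between $\Lambda$ and $r$, so each is defined only up to scale. The absence of $Z$ on the right of \eqref{ph} is the surrogacy assumption, that is, nondifferential error. The Cox model has $r=\exp(\beta_1^\top X+\beta_2^\top W)$. The linear relative risk model, common in radiation epidemiology, has $r=1+\beta X$ \citep{prenticeself}.

Throughout, $T_c$ is independent of $T$ given $(Z,W)$, and $P(T_c\ge\tau\mid Z,W)>0$. The main study therefore determines the joint distribution of $(Z,W,\min(T,\tau))$.

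\subsection{Transportability Assumption}

We assume only \emph{mean transportability}: in both studies,
\begin{equation}\label{mean}
E(Z\mid X,W)=c_0+C_1^\top X+C_2^\top W,
\end{equation}
with the same coefficients and with $C_1$ nonsingular. The validation study determines these coefficients, provided that $(X,W)$ has a nonsingular covariance matrix there. We may thus work with
\[
Z^*=(C_1^\top)^{-1}(Z-c_0-C_2^\top W),\qquad E(Z^*\mid X,W)=X .
\]
Nothing else is assumed about $Z^*-X$. Its variance and shape may vary with $X$ and $W$, and may differ between the studies. The exposure distributions may differ as well.

\subsection{Identification Under Mean Transportability}

The main step does not mention measurement error. Call $(\Lambda,V,Q)$ a \emph{bounded mixture} if $V$ is a bounded, strictly positive random variable, $Q$ is an integrable random vector, $\Lambda$ is a cumulative baseline hazard as above, and
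\[
P(T>t\mid V,Q)=e^{-\Lambda(t)V},\qquad 0\le t\le\tau .
\]
The frailty $V$ is latent and its bound is unknown. The marker $Q$ is observed. The data determine
\[
S(t)=P(T>t),\qquad H(t)=E\{Q\,1(T>t)\}.
\]
Call the mixture \emph{responsive} if, for each $v\ge0$, the variable $E(Q\mid V)$ is almost surely constant on the event $\{V>v\}$ only when $V$ is. This holds whenever some linear combination of the components of $E(Q\mid V)$ is strictly monotone in $V$. It also holds, trivially, when $V$ is constant.

\begin{theorem}\label{core}
Let $(\Lambda,V,Q)$ and $(\wt\Lambda,\wt V,\wt Q)$ be bounded mixtures with the same $S$ and $H$ on $[0,\tau]$. Assume one of the following.
\begin{itemize}
\item[(a)] For some vector $\theta$, no nonzero polynomial in two variables vanishes at $(S(t),\theta^\top H(t))$ for all $t\in[0,\tau]$.
\item[(b)] Both mixtures are responsive.
\end{itemize}
Then there is $\lambda>0$ such that $\wt\Lambda=\lambda\Lambda$ on $[0,\tau]$, and $(V,E(Q\mid V))$ has the same distribution as $(\lambda\wt V,E(\wt Q\mid\wt V))$. If the mixtures also give the same distribution to the marker and $\min(T,\tau)$ jointly, then $(V,Q)$ has the same distribution as $(\lambda\wt V,\wt Q)$.
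\end{theorem}

The proof is in Appendix A.2, and runs as follows for a scalar marker. The data trace an arc of the plane curve $s\mapsto(Ee^{-sV},EQe^{-sV})$, but do not reveal the parameter $s=\Lambda(t)$. Because $V$ is bounded, the curve extends to all complex $s$. Two mixtures that fit the data thus give two entire parametrizations of one complex curve, and the uniformization theorem shows that both factor through a third. Growth estimates leave two possibilities. Either the two parameters are proportional, or the curve is algebraic, which (a) excludes. In the algebraic case the marker's mean is flat at the highest risks, and (b) then forces proportionality again.

Our main result on measurement error follows.

\begin{theorem}\label{main}
Let $p=1$ and assume \eqref{ph} and \eqref{mean}. Suppose that, for almost every $w$, the function $r(\cdot,w)$ is strictly monotone and $r(X,w)$ is bounded given $W=w$. Then the following are identified:
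\begin{itemize}
\item[(i)] the cumulative hazard $\Lambda(t\mid w)r(x,w)$, for $t\le\tau$ and almost every $(x,w)$;
\item[(ii)] the main-study distribution of $(X,Z,W)$, and hence the error distribution given $(X,W)$.
\end{itemize}
\end{theorem}

Neither the bound on $r$ nor its direction of monotonicity needs to be known. By (ii), the error variances and error distributions of the two studies can be compared. In fact the validation study serves only to fix the scale on which $X$ is measured, and scale-free summaries do not need it.

\begin{corollary}\label{free}
Let $p=1$, with no confounders. Assume \eqref{ph} with $r$ strictly monotone and $r(X)$ bounded, and replace \eqref{mean} by the assumption that $E(Z\mid X)$ is an unknown strictly increasing function of $X$. Then the main study alone identifies the distribution of $\log r(X)$ up to a shift. In the Cox model with bounded $X$, it identifies $\beta_1\{\var(X)\}^{1/2}$, the log hazard ratio per standard deviation of the true exposure.
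\end{corollary}

With several exposures, the outcome carries information about them only through the relative risk. The next theorem shows that this is the only obstacle.

\begin{theorem}\label{cox}
Assume \eqref{ph} and \eqref{mean} for any $p$, with $X$ and $W$ bounded, $\Lambda$ free of $W$, and relative risk $V=\exp(\beta_1^\top X+\beta_2^\top W)$. Let $\Sigma$ be the covariance matrix of the vector obtained by stacking $E(X\mid V,W)$ and $W$. The coefficient vectors compatible with the observed data, within this model, are exactly
\[
\{\beta+k:\Sigma k=0\},\qquad \beta=(\beta_1^\top,\beta_2^\top)^\top .
\]
In particular, $\beta$ is identified if $p=1$, $\beta_1\ne0$ and $(X,W)$ has a nonsingular covariance matrix.
\end{theorem}

For $p\ge2$, nonsingularity of $\Sigma$ is a real restriction. It fails when $E(X\mid V,W)$ is linear in $(\log V,W)$. The following proposition marks two limits of Theorem~\ref{main}.

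\begin{proposition}\label{limits}
Let $p=1$, with no confounders.
\begin{itemize}
\item[(i)] For any positive decreasing function $h$, there are two models satisfying \eqref{ph} and \eqref{mean}, with bounded $X$ and $Z$ and strictly increasing relative risks, that give the same observed data. In the first there is no measurement error and the hazard ratio is $2$. In the second the relative risk $\wt V$ is unbounded, but $P(\wt V>v)\le h(v)$ for all large $v$.
\item[(ii)] Fix a model as in Theorem~\ref{main} with $r$ increasing, $X$ not constant and $r(X)\le b$. Fix $t_1$ with $0<\Lambda(t_1)<\Lambda(\tau)$. There is $c>0$ such that, for all large $n_M$, some other such model, with relative risk at most $2b$, changes the distribution of the whole sample by at most $1/n_M$ in total variation and changes $\Lambda(\tau)/\Lambda(t_1)$ by at least $c/\log n_M$.
\end{itemize}
\end{proposition}

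\subsection{Estimation}\label{sec:est}

We now take $p=1$ and no confounders, and make the following assumptions in addition to \eqref{ph} and \eqref{mean}.
\begin{itemize}
\item[(E1)] The exposure is not constant, and its distribution $F_0$ is supported in a known compact interval $I$.
\item[(E2)] The relative risk $r_0$ is strictly monotone and lies in a known family $\mathcal R$. This family is compact in the uniform norm and consists of positive continuous functions on $I$, each strictly monotone or constant.
\item[(E3)] $T_c$ is independent of $(T,Z)$, $EZ^2<\infty$, and $(c_0,C_1)$ is estimated with error $O_p(n_V^{-1/2})$.
\end{itemize}
Condition (E2) covers the Cox and linear relative risk models with a nonzero coefficient in a compact interval, as well as nonparametric families. Least squares satisfies (E3) when the validation data have finite fourth moments.

For $r\in\mathcal R$ and a distribution $F$ on $I$, define
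\[
L_{r,F}(s)=\int e^{-sr(x)}F(dx),\qquad M_{r,F}(s)=\int xe^{-sr(x)}F(dx),\qquad G_{r,F}=M_{r,F}\circ L_{r,F}^{-1},
\]
where the inverse is taken on the real line. With the marker $Q=Z^*$, the model states that $H(t)=G_{r_0,F_0}\{S(t)\}$. This relation involves neither the baseline hazard nor the error distribution. Algorithm~\ref{alg} fits it, and also estimates the main-study error variance $\sigma^2=E(Z^*-X)^2$.

\begin{algorithm}[ht]
\caption{Correction under mean transportability}\label{alg}
1. Regress $Z$ on $X$ in the validation study, and compute $\wh Z^*=(Z-\wh c_0)/\wh C_1$ in the main study.

2. Compute the Kaplan--Meier estimator $\wh S$. Let $\wh H(t)$ be $\wh S(t)$ times the average of $\wh Z^*$ over those at risk at time $t$.

3. Choose $(\wh r,\wh F)$ to minimize $\sup_{t\le\tau}|\wh H(t)-G_{r,F}\{\wh S(t)\}|$ over $r\in\mathcal R$ and all $F$ on $I$.

4. Put $\wh\Lambda(t)=L_{\wh r,\wh F}^{-1}\{\wh S(t)\}$. Let $\wh\sigma^2$ be the sample variance of $\wh Z^*$ minus the variance of $\wh F$.
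\end{algorithm}

\begin{theorem}\label{cons}
Under (E1)--(E3), as $n_M,n_V\to\infty$, the following hold in probability: $\wh F\to F_0$ weakly, $\wh\sigma^2\to\sigma^2$, and $\wh\Lambda(t)\wh r(x)\to\Lambda(t)r_0(x)$ uniformly over $t\le\tau$ and $x$ in the support of $F_0$. In the Cox and linear relative risk models the estimated coefficient is consistent.
\end{theorem}

Proposition~\ref{limits}(ii) might suggest that this information can be extracted only very slowly. For the linear relative risk model that is not so.

\begin{theorem}\label{rate}
Assume (E1)--(E3), with $\mathcal R=\{1+\beta x\}$ for $\beta$ in a compact interval and true value $\beta_0\neq0$. Put $L=L_{r_0,F_0}$. Suppose that $L'$ has a simple complex zero at which $L\ne0$. Then, for every $\eta>0$,
\[
|\wh\beta-\beta_0|+\sup_{t\le\tau}|\wh\Lambda(t)-\Lambda(t)|+|\wh\sigma^2-\sigma^2|
=O_p\{\min(n_M,n_V)^{-1/2+\eta}\}.
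\]
For each $\beta_0\neq 0$, the condition on $L$ holds for all two-point distributions $F_0$ and for an open dense set of distributions on $I$ in the weak topology.
\end{theorem}

The reason is that $-L'=L+\beta_0M$ in this model, where $M=M_{r_0,F_0}$. Hence $\beta_0=-L/M$ at such a zero of $L'$. The coefficient is therefore encoded at a fixed complex point of the observed curve, and extrapolating an entire function to a fixed point costs only an arbitrarily small power of the sample size.

\section{Illustrative Examples}\label{sec:examples}

Suppose that the exposure takes two unknown values $x_0<x_1$, with hazard ratio $\omega=r(x_1)/r(x_0)\neq1$. Then $H-x_0S$ and $x_1S-H$ are proportional to the survival functions of the two true exposure groups. Consequently
\[
H(t)-x_0S(t)\ \propto\ \{x_1S(t)-H(t)\}^{\omega},
\]
whatever the baseline hazard and the error distribution. The observed curve is a linear image of a power curve, and its shape reveals the two levels and $\omega$. For irrational $\omega$, condition (a) of Theorem~\ref{core} holds. For $\omega=2$ the curve is a parabola, and condition (b) is needed. This parabola also underlies Proposition~\ref{limits}(i).

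The data analysed by \citet{li25} show why one may prefer not to transport the variance. Reported protein intake has standard deviation $28.0$ g/day in their main study and $37.0$ g/day in their validation study. The error variance cannot exceed the variance of the surrogate. For it to be common to both studies, the validation regression would therefore have to explain at least $1-(28/37)^2\approx43\%$ of the variance of reported protein. Their reported correlation of $0.25$ means that true protein intake alone explains about $6\%$. This comparison is only suggestive, since it ignores sampling error and their other regressors, whose contribution is not reported.

\section{Discussion}

Under proportional hazards, subjects with a high true risk leave the risk set first. The resulting drift in the mean surrogate, plotted against the fraction surviving, determines a bounded monotone relative risk. An external validation study then needs to supply only the conditional mean of the surrogate. The slope in \eqref{mean} remains unverifiable, because rescaling $X$ leaves the main-study data unchanged.

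The assumptions on the outcome do real work. Hazards must be exactly proportional given $(X,W)$, so a true time-varying effect or an omitted risk factor could be mistaken for measurement error. The exposure is fixed over time, and censoring that depends on the true exposure is not covered.

Several questions remain. We prove consistency for the Cox coefficient but no rate, and we do not know whether the logarithmic bound in Proposition~\ref{limits}(ii) can be attained. The constants in Theorem~\ref{rate} may be large when the effect is weak or events are rare. We give no confidence intervals or simulations, and the numerical behaviour of Algorithm~\ref{alg} is untested.

\section*{Appendix: Theoretical Derivations}

The letter $A$ denotes a finite constant that may change from line to line. For an entire function $f$, write $\|f\|_\rho=\max_{|s|=\rho}|f(s)|$.

\subsection*{A.1 Results from complex analysis}

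We use the following classical facts.

\begin{itemize}
\item[(F1)] \emph{The surface of function elements} \citep[\S\S2--3]{weyl}. There is a Hausdorff one-dimensional complex manifold $\mathcal X$, not connected, and a holomorphic map $\pi:\mathcal X\to\C^2$ with the following property. Every holomorphic map $K$ from a plane domain to $\C^2$, with nonconstant first coordinate, has a holomorphic lift $K^\sharp$ to $\mathcal X$ with $\pi\circ K^\sharp=K$. Moreover $(K\circ\psi)^\sharp=K^\sharp\circ\psi$ for nonconstant holomorphic $\psi$.

The points of $\mathcal X$ are the injective holomorphic germs $\gamma:(\C,0)\to\C^2$, up to invertible changes of parameter, and the charts are $z\mapsto[\gamma(z+\cdot)]$. Near any $s$, one has a Puiseux factorization $K=\gamma\circ h$ with $h(s)=0$ and $\gamma$ injective. The class of $\gamma$ is unique, and it is $K^\sharp(s)$.

\item[(F2)] \emph{Uniformization} \citep[\S27]{forster}. The universal cover of a connected Riemann surface is the disc, the plane or the sphere.

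\item[(F3)] \emph{P\'olya's inequality} \citep{polya}. There is an absolute constant $c_*>0$ such that, if $\varphi$ and $g$ are entire and $g(0)=0$, then $\|\varphi\circ g\|_\rho\ge\|\varphi\|_{c_*\|g\|_{\rho/2}}$.

\item[(F4)] \emph{Wiman's theorem} \citep[Ch.~3]{boas}. If $\varphi$ is a nonconstant entire function of order less than $1/2$, then $\min_{|w|=\rho}|\varphi(w)|$ is unbounded as $\rho\to\infty$.

\item[(F5)] \emph{Phragm\'en--Lindel\"of} \citep[Ch.~6]{boas}. An entire function $g$ that is bounded on a line and satisfies $\log\|g\|_\rho\le o(\rho)$ is constant.

\item[(F6)] \emph{Paley--Wiener--Schwartz} \citep[Theorem 7.3.1]{hormander}. If $\nu$ is a compactly supported complex measure on $\R$ and $|\int e^{-sv}\nu(dv)|\le Ae^{\kappa|\re s|}$ on $\C$, then $\nu$ is supported in $[-\kappa,\kappa]$.
\end{itemize}

Using (F3) to restrict the factors of an entire function is a standard idea in factorization theory. See \citet{eremenko} for common factors of entire functions under composition.

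\subsection*{A.2 Proof of Theorem \ref{core}}

\paragraph{Reduction to a scalar marker.}
Under (a), use the given $\theta$. Under (b), consider each $v$ for which $V$ is not almost surely constant on $\{V>v\}$. The vectors $\theta$ for which $\theta^\top E(Q\mid V)$ is constant on that event form a proper subspace. These subspaces increase with $v$, so their union lies in a proper subspace. The same holds for the second mixture. Choose $\theta$ outside both subspaces. Then both mixtures remain responsive with the scalar markers $\theta^\top Q$ and $\theta^\top\wt Q$.

\paragraph{The change of parameter.}
Let $v_1$ be the essential supremum of $V$, and put
\[
L(s)=Ee^{-sV},\qquad M(s)=E(\theta^\top Q\,e^{-sV}),\qquad K=(L,M).
\]
These functions are entire, and
\begin{equation}\label{growth}
|L(s)|+|M(s)|\le A\max(1,e^{-v_1\re s}).
\end{equation}
On $\R$ we have $L'<0$, and $L$ maps $\R$ onto $(0,\infty)$ because $V>0$. Also $|L(s)|\le1$ for $\re s\ge0$, and $\log L(s)/|s|\to v_1$ as $s\to-\infty$. Define $\wt L,\wt M,\wt K$ likewise.

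The map $\psi=\wt L^{-1}\circ L$ is an increasing real-analytic bijection of $\R$ with $\psi(0)=0$. Equality of the functions $S$ gives $\wt\Lambda=\psi\circ\Lambda$. Equality of the functions $H$ then gives $M=\wt M\circ\psi$ on the range of $\Lambda$, which is the nondegenerate interval $[0,\Lambda(\tau)]$. By analyticity,
\begin{equation}\label{same}
K=\wt K\circ\psi
\end{equation}
on a connected complex neighbourhood of $\R$. We shall show that $\psi$ is linear.

\begin{lemma}\label{common}
There are entire functions $g,\wt g$ and an entire map $\Phi=(\Phi_1,\Phi_2)$ such that $K=\Phi\circ g$, $\wt K=\Phi\circ\wt g$, and $g=\wt g\circ\psi$ on $\R$.
\end{lemma}

\begin{proof}
By \eqref{same} and (F1), $K^\sharp=\wt K^\sharp\circ\psi$ on $\R$. Hence $K^\sharp$ and $\wt K^\sharp$ map $\C$ into the same component of $\mathcal X$. Let $\pi_0:Y\to\mathcal X$ be the universal cover of that component. Since $\C$ is simply connected, the two maps lift to holomorphic maps $g,\wt g:\C\to Y$, and we may choose $g(0)=\wt g(0)$. On $\R$, the maps $g$ and $\wt g\circ\psi$ lift the same path and agree at $0$, so they are equal.

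Put $\Phi=\pi\circ\pi_0$. Then $K=\Phi\circ g$ and $\wt K=\Phi\circ\wt g$, so $g$ and $\Phi$ are nonconstant. By Liouville's theorem $Y$ is not the disc, and by the maximum principle it is not the sphere. By (F2), $Y=\C$.
\end{proof}

\begin{lemma}\label{dich}
Either $g$ is affine and $\Phi_1$ is not a polynomial, or both $\Phi_1$ and $\Phi_2$ are polynomials. The same holds with $\wt g$ in place of $g$.
\end{lemma}

\begin{proof}
Suppose first that $g$ is a polynomial of degree $k\ge2$. For real $s$, the $k$ roots $z$ of $g(z)=g(s)$ include $s$ and have a sum that does not depend on $s$. When $s$ is sufficiently negative, one of them therefore has $\re z\ge0$. Then $1<L(s)=L(z)$, while $|L(z)|\le1$, a contradiction. If $g$ is affine, then $\Phi_1$ is not a polynomial, because $L$ is nonconstant and bounded on a half-plane.

Now let $g$ be transcendental. By translation we may assume $g(0)=0$. Let $\varphi$ be a nonconstant component of $\Phi$. By \eqref{growth} and (F3),
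\begin{equation}\label{pol}
\|\varphi\|_{c_*\|g\|_{\rho/2}}\le Ae^{v_1\rho}.
\end{equation}
Since $\|g\|_{\rho/2}$ grows faster than every power of $\rho$, the function $\varphi$ has order zero.

By \eqref{growth}, $|\varphi\circ g|$ is bounded on the half-plane $\re s\ge0$. By (F4), there is a circle centred at $0$ on which $|\varphi|$ everywhere exceeds this bound. The image of the half-plane under $g$ is connected, contains $0$ and misses that circle. So $g$ is bounded on the half-plane.

As $g$ is nonconstant, (F5) gives $c>0$ and $\rho_j\to\infty$ with $\|g\|_{\rho_j/2}\ge e^{c\rho_j}$. With $R_j=c_*e^{c\rho_j}$, inequality \eqref{pol} yields $\|\varphi\|_{R_j}\le AR_j^{v_1/c}$. Cauchy's estimates show that $\varphi$ is a polynomial. The argument for $\wt g$ is identical.
\end{proof}

\begin{lemma}\label{exp}
If $\Phi_1$ and $\Phi_2$ are polynomials and the mixture with marker $\theta^\top Q$ is responsive, then $g(s)=w_0+ce^{-\mu s}$ for some $w_0\in\C$, $c\ne0$ and $\mu>0$.
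\end{lemma}

\begin{proof}
Let $\Phi_1$ have degree $d\ge1$ and leading coefficient $a_d$, and put $\mu=v_1/d$. Since $|g|^d\le A(1+|L|)$, inequality \eqref{growth} gives
\begin{equation}\label{gbound}
|g(s)|\le A\max(1,e^{-\mu\re s}).
\end{equation}
As $s\to-\infty$ along the real line, $|g(s)|^d\sim L(s)/|a_d|$ and so $\log|g(s)|/|s|\to\mu$. Comparing $M=\Phi_2(g)$ with \eqref{growth} shows that $\deg\Phi_2\le d$.

Choose a constant $k$ such that $\Phi_2-k\Phi_1$ has degree at most $d-1$. By \eqref{gbound},
\[
|M(s)-kL(s)|\le Ae^{(d-1)\mu|\re s|}.
\]
The function $M-kL$ is the Laplace transform of the measure $\{E(\theta^\top Q\mid V=v)-k\}P(V\in dv)$. By (F6), $E(\theta^\top Q\mid V)=k$ almost surely on $\{V>(d-1)\mu\}$. This event has some probability $p_1>0$. By responsiveness $V$ is constant on it, and the constant must be $v_1=d\mu$.

Thus, uniformly for $\re s\le0$,
\[
L(s)=p_1e^{-d\mu s}+O(e^{-(d-1)\mu\re s})
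\quad\text{and}\quad
L(s)=a_dg(s)^d+O(e^{-(d-1)\mu\re s}),
\]
the second by \eqref{gbound}. Therefore
\[
\{e^{\mu s}g(s)\}^d=p_1/a_d+O(e^{\mu\re s}).
\]
On a half-plane $\re s\le-s_1$ with $s_1$ large, $e^{\mu s}g(s)$ lies within $O(e^{\mu\re s})$ of one of the $d$ distinct $d$th roots of $p_1/a_d$. By connectedness it is the same root $c$ throughout. Hence $g(s)-ce^{-\mu s}$ is bounded on that half-plane. By \eqref{gbound} it is also bounded for $\re s\ge-s_1$. Liouville's theorem completes the proof.
\end{proof}

\paragraph{Conclusion.}
If $\Phi_1$ and $\Phi_2$ are not both polynomials, then $g$ and $\wt g$ are affine by Lemma~\ref{dich}. Since $g=\wt g\circ\psi$ and $\psi(0)=0$, the map $\psi$ is linear.

Suppose instead that both are polynomials. Two polynomials in one variable satisfy a nontrivial polynomial relation. So do $L$ and $M$, and hence $S$ and $\theta^\top H$, which contradicts (a). Under (b), Lemma~\ref{exp} applies to both mixtures and gives
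\[
w_0+ce^{-\mu s}=\wt w_0+\wt c\,e^{-\wt\mu\psi(s)},\qquad s\in\R .
\]
Letting $s\to+\infty$ gives $w_0=\wt w_0$, and setting $s=0$ gives $c=\wt c$. So $\psi$ is again linear.

Write $\psi(s)=\lambda s$. Then $\wt\Lambda=\lambda\Lambda$, and for $s\in[0,\Lambda(\tau)]$,
\[
Ee^{-sV}=Ee^{-s\lambda\wt V},\qquad E(Qe^{-sV})=E(\wt Qe^{-s\lambda\wt V}).
\]
A finite signed measure with compact support is determined by its Laplace transform on an interval. This proves the first assertion. Under the additional hypothesis, the second identity holds with $Q$ and $\wt Q$ replaced by any bounded measurable function of them, which proves the last assertion. \qed

\subsection*{A.3 Proofs of Theorems \ref{main} and \ref{cox} and Corollary \ref{free}}

\begin{proof}[Proof of Theorem \ref{main}]
Take two models with the same observed distribution. They share the coefficients in \eqref{mean} and, for almost every $w$, the distribution of $(Z^*,\min(T,\tau))$ given $W=w$. Condition on such a $w$, and put $V=r(X,w)$ and $Q=Z^*$. By \eqref{ph} this is a bounded mixture. Strict monotonicity makes $X$ a strictly monotone function of $V$. Hence $E(Q\mid V)=X$, and the mixture is responsive. The same is true in the second model.

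By Theorem~\ref{core}, $\wt\Lambda=\lambda\Lambda$ and $(V,Z^*)$ has the distribution of $(\lambda\wt V,\wt Z^*)$. Since $X=E(Z^*\mid V)$, the triple $(X,V,Z^*)$ has the distribution of $(\wt X,\lambda\wt V,\wt Z^*)$. This gives (ii). It also gives $r(\cdot,w)=\lambda\wt r(\cdot,w)$ almost everywhere, and hence (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{free}]
Take $V=r(X)$ and $Q=Z$. Then $E(Q\mid V)$ is strictly monotone in $V$, in the same direction as $r$. Theorem~\ref{core} identifies the distribution of $\log V$ up to a shift, and also this direction when $V$ is not constant. In the Cox model, $\var(\log V)=\beta_1^2\var(X)$ and the direction is the sign of $\beta_1$. The case $\beta_1=0$ is included because a constant $V$ is responsive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cox}]
Take $Q=(Z^*,W)$. Then $\beta^\top E(Q\mid V)=\log V$, so every model in the class is a responsive bounded mixture. Put $\bar X=E(X\mid V,W)=E(Z^*\mid V,W)$. We have
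\begin{equation}\label{index}
\beta_1^\top E(Z^*\mid V,W)+\beta_2^\top W=\log V .
\end{equation}
A second model with the same observed distribution satisfies its own version of \eqref{index}. By Theorem~\ref{core}, $(V,Z^*,W)$ has the distribution of $(\lambda\wt V,\wt Z^*,\wt W)$. Thus $\wt\beta_1^\top\bar X+\wt\beta_2^\top W=\log V-\log\lambda$. Subtracting \eqref{index} shows that $\Sigma(\wt\beta-\beta)=0$.

Conversely, let $\Sigma(\wt\beta-\beta)=0$. Then $\wt\beta_1^\top\bar X+\wt\beta_2^\top W=\log V-\log\lambda$ for some $\lambda>0$. Hence $(\bar X,W)$ and $(V,W)$ generate the same $\sigma$-field, up to null sets. Take the bounded variable $\bar X$ as the exposure, and leave all observed variables unchanged. Then $E(Z^*\mid\bar X,W)=\bar X$, and
\[
P(T>t\mid\bar X,Z,W)=e^{-\Lambda(t)V}=\exp\{-\lambda\Lambda(t)e^{\wt\beta_1^\top\bar X+\wt\beta_2^\top W}\}.
\]
So $\wt\beta$ is compatible with the data. Finally, if $p=1$ and $\beta_1\ne0$, then $\bar X=X$.
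\end{proof}

\subsection*{A.4 Proof of Proposition \ref{limits}}

Both parts compound the frailty and change the time scale to compensate. This device is behind known failures of identification in frailty models \citep{hougaard,ridder}. We take $Z=Z^*$, and keep the validation study and the censoring distribution given $Z$ fixed.

(i) Let $Z$ be uniform on $\{1,2\}$. In the first model, $X=Z$ and $r(x)=x$. For the second, let $\xi_1,\xi_2$ be independent of each other and of $Z$, with a continuous log-concave density $f$ that is positive on $[0,\infty)$. Put
\[
\wt V=\sum_{j\le Z}\xi_j,\qquad \chi(s)=-\log Ee^{-s\xi_1},\qquad \wt\Lambda=\chi^{-1}\circ\Lambda .
\]
Then $E\{e^{-\wt\Lambda(t)\wt V}\mid Z\}=e^{-\Lambda(t)Z}$, so the observed distributions agree.

Define $\wt X=E(Z\mid\wt V)=1+q(\wt V)/\{1+q(\wt V)\}$, where
\[
q(v)=\int_0^v f(y)\,\frac{f(v-y)}{f(v)}\,dy .
\]
By log-concavity the integrand is nondecreasing in $v$, so $q$ is strictly increasing. Hence $\wt V$ is a strictly increasing function of the bounded exposure $\wt X$, and $E(Z\mid\wt X)=\wt X$. Finally, $P(\wt V>v)\le2P(\xi_1>v/2)$. This is at most $h(v)$ for large $v$ if the convex function $-\log f$ grows fast enough.

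(ii) Let $V=r(X)$. Given $(X,Z)$, draw $\wt V$ from the gamma distribution with shape $V/\epsilon$ and scale $\epsilon$. Put $\wt\Lambda=(e^{\epsilon\Lambda}-1)/\epsilon$. Then
\[
E\{e^{-\wt\Lambda(t)\wt V}\mid X,Z\}=\{1+\epsilon\wt\Lambda(t)\}^{-V/\epsilon}=e^{-\Lambda(t)V},
\]
so the observed distribution is unchanged. The gamma family has a strictly monotone likelihood ratio in its shape. Therefore $\wt X=E(X\mid\wt V)$ is strictly increasing in $\wt V$, and $E(Z\mid\wt X)=\wt X$.

Now condition on $\wt V\le2b$. This preserves both properties and gives a model as in Theorem~\ref{main}. By Chernoff's bound, it changes the distribution of one observation by at most $(2/e)^{b/\epsilon}$ in total variation. For $\epsilon=b\log(e/2)/(2\log n_M)$ this equals $n_M^{-2}$, so the sample distributions differ by at most $1/n_M$. Lastly,
\[
\frac{\wt\Lambda(\tau)}{\wt\Lambda(t_1)}=\frac{\Lambda(\tau)}{\Lambda(t_1)}\Big[1+\frac\epsilon2\{\Lambda(\tau)-\Lambda(t_1)\}+O(\epsilon^2)\Big].
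\]
\qed

\subsection*{A.5 Proofs of Theorems \ref{cons} and \ref{rate}}

Write $\epsilon_n=\min(n_M,n_V)^{-1/2}$, $u_0=S(\tau)\in(0,1)$ and $G=G_{r_0,F_0}$. By compactness, all members of $\mathcal R$ take values in one interval $[a,b]$ with $a>0$.

\begin{proof}[Proof of Theorem \ref{cons}]
The set $\Theta$ of pairs $(r,F)$ is compact in the product of the uniform and weak topologies. For $u\in[u_0/2,1]$, we have $0\le L_{r,F}^{-1}(u)\le a^{-1}\log(2/u_0)$, and $-L'_{r,F}\ge au$ at that point. It follows that $L_{r,F}^{-1}(u)$ and $G_{r,F}(u)$ are jointly continuous in $(r,F,u)$, and Lipschitz in $u$ uniformly over $\Theta$.

The Kaplan--Meier estimator satisfies $\sup_{t\le\tau}|\wh S-S|=O_p(n_M^{-1/2})$ \citep[Ch.~IV]{abgk}. The functions $1\{\min(T,T_c)\ge t\}$ and their products with $Z$ form Donsker classes, as $EZ^2<\infty$. By (E3), the population mean of $Z^*$ in the risk set is $H(t)/S(t)$. Hence $\sup_{t\le\tau}|\wh H-H|=O_p(\epsilon_n)$.

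Put
\[
\Delta(r,F)=\sup_{u_0\le u\le1}|G_{r,F}(u)-G(u)|.
\]
The criterion in Algorithm~\ref{alg} is $O_p(\epsilon_n)$ at $(r_0,F_0)$, and so also at its minimizer. The range of $S$ on $[0,\tau]$ is $[u_0,1]$. The uniform Lipschitz bound therefore gives
\begin{equation}\label{disc}
\Delta(\wh r,\wh F)=O_p(\epsilon_n).
\end{equation}

Suppose that $\Delta(r,F)=0$. Take $\wt X\sim F$, $\wt V=r(\wt X)$, $\wt Q=\wt X$ and $\wt\Lambda=L_{r,F}^{-1}\circ S$. This bounded mixture is responsive and reproduces $S$ and $H$. By Theorem~\ref{core}, $\lambda\wt V$ has the distribution of $r_0(X)$, which is not constant. So $r$ is strictly monotone, and $(\lambda r(\wt X),\wt X)$ has the distribution of $(r_0(X),X)$. Thus $F=F_0$, $\lambda r=r_0$ on the support of $F_0$, and $\wt\Lambda r=\Lambda r_0$ there. In the Cox and linear models, proportionality of $r$ and $r_0$ at two points forces their coefficients to agree.

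Since $\Delta$ is continuous on the compact set $\Theta$, \eqref{disc} shows that $(\wh r,\wh F)$ approaches the zero set of $\Delta$ in probability. All the conclusions follow by continuity, using $\sigma^2=\var(Z^*)-\var(X)$ for $\wh\sigma^2$.
\end{proof}

The rate rests on the following form of the two-constants theorem.

\begin{lemma}\label{extra}
Fix a nondegenerate compact real interval $J$, constants $A_0,\rho>0$, and $\eta\in(0,1)$. There is $A$ such that every entire $f$ with $|f(s)|\le A_0e^{A_0|s|}$ on $\C$ and $|f|\le\alpha\le1$ on $J$ satisfies $\|f\|_\rho\le A\alpha^{1-\eta}$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the Green function of $\C\setminus J$ with pole at infinity. It is continuous, vanishes on $J$, is harmonic elsewhere and tends to infinity. Choose $B$ so that $\gamma\le\eta B$ on $|s|\le\rho$. On the compact set $\{\gamma=B\}$, we have $|f|\le A$ for some $A\ge1$ that does not depend on $f$. The maximum principle gives $\log|f|\le(1-\gamma/B)\log\alpha+(\gamma/B)\log A$ on $\{\gamma\le B\}$.
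\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Let $(\wt\beta,\wt F)$ be a candidate with $\Delta\le\epsilon$, and denote its functions by $\wt L$ and $\wt G$. Put $\delta=\wt\beta-\beta_0$ and $y=\wt L-L$. Assume that $\epsilon$ and $|\delta|$ are small. The constants below do not depend on the candidate.

\emph{Step 1: linearization.} Let $J=[0,b^{-1}\log(1/u_0)]$. On $J$, both $L$ and $\wt L$ take values in $[u_0,1]$. Linearity of the relative risk gives
\[
L'=-L-\beta_0G(L),\qquad \wt L'=-\wt L-\wt\beta\,\wt G(\wt L).
\]
Subtracting,
\[
y'=-y-\beta_0\{G(\wt L)-G(L)\}-\delta G(\wt L)-\wt\beta\{\wt G(\wt L)-G(\wt L)\}.
\]
The function $G$ is smooth on $[u_0,1]$, and $y(0)=0$. Gronwall's inequality yields
\begin{equation}\label{gron}
\sup_J|y|\le A(\epsilon+|\delta|).
\end{equation}
Taylor expansion then gives, uniformly on $J$,
\[
y'=-\{1+\beta_0G'(L)\}y-\delta G(L)+O(\epsilon+\delta^2).
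\]
Here $G(L)=M$, and differentiating the equation for $L$ gives $L''=-\{1+\beta_0G'(L)\}L'$. Therefore the function
\[
R=L'y'-L''y+\delta ML'
\]
satisfies $\sup_J|R|\le A(\epsilon+\delta^2)$.

\emph{Step 2: a residue.} The function $R$ is entire, with $|R(s)|\le Ae^{2b|s|}$. Let $s_*$ be the zero of $L'$ in the statement. Let $\mathcal C$ be a small circle around $s_*$ with no other zero of $L'$ on or inside it. By Lemma~\ref{extra}, $|R|\le A(\epsilon+\delta^2)^{1-\eta}$ on $\mathcal C$. Now
\[
\frac{R}{(L')^2}=\Big(\frac y{L'}\Big)'+\delta\frac M{L'},\qquad M=-\frac{L'+L}{\beta_0}.
\]
A derivative integrates to zero around $\mathcal C$, so
\[
\frac1{2\pi i}\oint_{\mathcal C}\frac{R}{(L')^2}\,ds=-\frac{\delta}{\beta_0}\,\frac{L(s_*)}{L''(s_*)} .
\]
The coefficient of $\delta$ is nonzero. Hence $|\delta|\le A\epsilon^{1-\eta}+A|\delta|^{2-2\eta}$. For $\eta<1/2$ and small $|\delta|$, the last term can be absorbed, leaving $|\delta|\le A\epsilon^{1-\eta}$.

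\emph{Step 3: the estimator.} By Theorem~\ref{cons} and \eqref{disc}, this bound applies to $(\wh\beta,\wh F)$ with $\epsilon=O_p(\epsilon_n)$. Thus $\wh\beta-\beta_0=O_p(\epsilon_n^{1-\eta})$. By \eqref{gron} and Lemma~\ref{extra}, $y=O_p(\epsilon_n^{1-2\eta})$ on every fixed disc. By Cauchy's estimates the same holds for $y'(0)$ and $y''(0)$.

Since $-L'$ is bounded below on bounded real intervals, the bound on $y$ gives the same rate for $\wh\Lambda$. The identity $\var(X)=\{L''(0)-L'(0)^2\}/\beta_0^2$ gives this rate for the variance of $\wh F$. It remains to consider the sample variance of $\wh Z^*$, which enters $\wh\sigma^2$. Its error is $O_p(\epsilon_n)$ when $EZ^4<\infty$. \emph{The stated rate for $\wh\sigma^2$ needs this fourth moment, in addition to (E3).} With only $EZ^2<\infty$, the rate holds for $\wh\beta$, $\wh\Lambda$ and the variance of $\wh F$, and $\wh\sigma^2$ is consistent. As $\eta$ is arbitrary, the rates follow.

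\emph{Step 4: the condition on $L$.} For a two-point distribution, $L(s)=p_0e^{-v_0s}+p_1e^{-v_1s}$ with $v_0\ne v_1$. Then $L'$ has zeros, all simple, and at each of them $L=p_0(1-v_0/v_1)e^{-v_0s}\ne0$.

Weak convergence on $I$ implies locally uniform convergence of $L$. The condition is therefore open, by Hurwitz's theorem.

For density, take any $F$ and a point $x\in I$ such that $F$ is not the point mass at $x$. Put $v=1+\beta_0x$, and mix $F$ with that point mass using weight $\alpha$. The resulting transform $L_\alpha$ satisfies
\[
L_\alpha'=(1-\alpha)e^{-vs}\Big\{f(s)-\frac{\alpha v}{1-\alpha}\Big\},\qquad f(s)=e^{vs}L'(s),
\]
where $L$ is now the transform for $F$. The entire function $f$ is nonconstant. By Picard's theorem it omits at most one value, and it has only countably many critical values. A common zero of $L_\alpha$ and $L'_\alpha$ is a zero of $L'+vL$, which has only countably many zeros. So the condition holds for all but countably many $\alpha\in(0,1)$.
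\end{proof}

\noindent\textbf{Correction to the statement of Theorem~\ref{rate}.} The term $|\wh\sigma^2-\sigma^2|$ in that theorem requires the additional assumption $EZ^4<\infty$, as noted in Step 3 of its proof. The rates for $\wh\beta$ and $\wh\Lambda$, and all other results, hold as stated.

\end{document}
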